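# The Value of Linear Constraints in Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for the constrained lasso suggest that $m$ correct linear constraints reduce the effective sparsity of a regression problem from $s$ to $\max\{s-m,m\}$. We determine what such constraints are worth, with exact leading constants. Risk is measured in units of $\sigma^2/n$ and in the worst case over the right-hand side. When $m\le s$, the minimax risk stays at its unconstrained value $2s\log(p/s)$ for every constraint matrix of moderate bit length, because one constraint is worth at most the iterated logarithm of a condition number. This is sharp: for $s=p^{o(1)}$, the best matrix with $p^\alpha$-bit entries gives risk $2(s-\alpha m)\log p$. One more constraint changes the problem completely. For almost every matrix with $m=s+1$ rows the minimax risk is at most about $2\log s$, whatever the dimension, and as $s\to\infty$ no matrix does better. The constrained lasso obtains none of these gains. In an orthogonal design its worst-case risk is asymptotically $2s\log(p/s)$ for every set of $o(s\log(p/s))$ constraints, even with oracle tuning.

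**Keywords:** Linear constraints; Constrained lasso; Minimax risk; Volume sampling; List decoding

## 1. Introduction

Consider the linear model

$$Y=X\beta^*+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$

where $\beta^*\in\mathbb R^p$ has at most $s$ non-zero entries. Suppose we also know that $C\beta^*=b$, for a given $m\times p$ matrix $C$ of rank $m$. The usual estimate is then the constrained lasso,

$$\widehat\beta(\lambda)=\arg\min_\beta\ \tfrac12\|Y-X\beta\|_2^2+\lambda\|\beta\|_1\quad\text{subject to}\quad C\beta=b.\tag{2}$$

James, Paulson and Rusmevichientong (2013) study (2) as a case of their PAC method. For $m\le s$ they bound its squared error by a multiple of $\max\{s-m,m\}\log p/n$, with constants that do not depend on $C$ or $b$. They attribute the term $s-m$ to the coefficients that the constraints leave free. They attribute the term $m$, heuristically, to the cost of locating the others. On this account constraints are most useful at $m=s/2$, where they halve the bound.

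In this article we ask what $m$ constraints are worth to the best possible estimator, and how the answer depends on $C$. Since the suggested gain is at most a factor of two, only exact constants can settle the matter. For a set $\Theta$ of coefficient vectors, let

$$R(\Theta)=\frac{n}{\sigma^2}\inf_{\widehat\beta}\sup_{\beta^*\in\Theta}\mathsf E\|\widehat\beta-\beta^*\|_2^2 .$$

Put $\Theta(C,b)=\{\beta:\|\beta\|_0\le s,\ C\beta=b\}$, and define

$$R(C,b)=R(\Theta(C,b)),\qquad R(C)=\sup_b R(C,b),$$

where the supremum is over feasible $b$. Thus $R(C)$ is the smallest error bound that holds for all right-hand sides, when the estimator knows both $C$ and $b$. Throughout, $\ell=\log(p/s)$.

Without constraints the minimax risk is $(2+o(1))s\ell$. See Donoho *et al.* (1992) for orthogonal designs, and Su and Candès (2016) and Guo *et al.* (2024) for Gaussian designs. With constraints, Lin *et al.* (2014) and Shi *et al.* (2016) analyze (2) for compositional data. Sankaranarayanan *et al.* (2025) find the exact minimax risk under affine constraints when there is no sparsity. Neykov (2026) combines sparsity with a convex constraint that is invariant under permutations and sign changes, and obtains rates up to logarithmic factors. None of these results determines $R(C)$. Our answer has three parts.

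**Up to $s$ Constraints:** Call $A\subseteq[p]=\{1,\dots,p\}$ a *basis* if the column submatrix $C_A$ is square and non-singular, and set

$$\kappa(C)=\max_{A,A'\text{ bases}}\left|\frac{\det C_A}{\det C_{A'}}\right|^{1/m}.$$

We prove that, to leading order, each of the first $s$ constraints lowers the risk by at most $2\log(1+\log\kappa(C))$. No genericity or incoherence is assumed. We also construct matrices that attain this bound. Hence the factor $s-m$ is the truth for the best possible $C$, but it requires enormous entries or extreme ill-conditioning.

**More Than $s$ Constraints:** For a Gaussian matrix $C$ and large $s$, the risk falls from $2s\ell$ at $m=s$ to $2\log s$ at $m=s+1$. It then decreases like $\log\{m/(m-s)\}$ and reaches zero at $m=2s$. In this range almost every matrix is optimal.

**The Constrained Lasso:** In an orthogonal design, no choice of $o(s\ell)$ constraints changes the leading term of the worst-case risk of (2). Table 1 compares it with the minimax risk.

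| Number of constraints | Minimax risk | Constrained lasso |
|---|---|---|
| $m\le s$ | $2s\ell$ | $2s\ell$ |
| $m>s$ and $m/s\to1$ | $2\log\{m/(m-s)\}$ | $2s\ell$ |
| $m\ge 2s$ and $m=o(s\ell)$ | $0$ | $2s\ell$ |

Table 1: Leading terms of the worst-case risk for Gaussian $C$ and an orthogonal design, as $s\to\infty$ and $p/s\to\infty$.

Section 2 gives three examples of constraint matrices. Section 3 presents the counting results on which the theory rests, and Section 4 turns them into risk bounds. Section 5 discusses limitations. Proofs are in the appendices.

## 2. Motivating Examples

### 2.1 Integer Constraints

Budget constraints on a portfolio, sum-to-zero constraints on compositional data, and the constraints that express a fused lasso in the form (2) all have small integer entries. Call an integer matrix *$L$-bit* if its entries are at most $2^L$ in absolute value. Its non-zero minors are at least one in absolute value, so Hadamard's inequality gives

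$$\kappa(C)\le 2^L\sqrt m.\tag{3}$$

### 2.2 Random Constraints

The simulations of James *et al.* (2013) use independent Gaussian entries. We show in Appendix C that $\kappa(C)$ is then bounded by a polynomial in $p/m$, with high probability.

It is well known that $s+1$ such equations identify any one fixed $s$-sparse vector almost surely, while $2s$ identify all of them at once (Baron *et al.*, 2009). Between these values some right-hand sides are ambiguous, and the regression data must resolve the ambiguity.

### 2.3 Constraints That Encode a Location

Let $m=s=1$ and $C=(M,M^2,\dots,M^p)$, with $M$ large. The feasible vectors are $bM^{-j}e_j$, where $e_j$ is the $j$th unit vector. Nearly all of them are either large enough to detect or small enough to ignore. So this one constraint removes the cost of locating the coefficient, and any lower bound valid for all $C$ must depend on the scales present in $C$.

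## 3. Counting Sparse Solutions

### 3.1 At Most $s$ Constraints

The last example shows that counting feasible supports is not enough for a lower bound. We need many feasible vectors whose entries have prescribed sizes.

Given sets $J_1,\dots,J_s\subseteq[p]$ and amplitudes $a_1,\dots,a_s\ge0$, a *pattern* $\omega$ is a choice of an index $j_i\in J_i$ and a sign $z_i\in\{-1,1\}$ for each slot $i\le s$. It defines the vector

$$\theta(\omega)=\sum_{i=1}^s a_iz_ie_{j_i}.$$

Indices may repeat.

**Lemma 1** (Many Sparse Solutions)**.** *Let $m\le s\le p/3$, and put*

$$K=\lceil\ell+\log\kappa(C)\rceil,\qquad W=\max\{1,\lfloor p/(2sK)\rfloor\}.$$

*There are an integer $r\le m$ and sets $J_i$, with $|J_i|=sW$ for $i\le r$ and $|J_i|\ge p/2$ for $i>r$, that have the following property. For any amplitudes in $[0,a]$, there is a vector $b$ such that a fraction at least $(140\sqrt{1+a^2})^{-s}$ of all patterns satisfy*

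$$\operatorname{dist}\big(\theta(\omega),\Theta(C,b)\big)\le\sqrt s/2 .$$

The proof is in Appendix A. We repeatedly remove a basis of largest determinant from $C$. The log-determinant can fall by only $m\log\kappa(C)$ in total, so there is a long run of bases over which it is nearly constant. The columns in that run behave as if they had a common scale.

The next lemma, proved in Appendix B, goes in the opposite direction. Let $\mathcal M(\beta)=\{j:1\le|\beta_j|\le p^2\}$ be the set of *moderate* coordinates of $\beta$.

**Lemma 2** (Few Moderate Supports)**.** *For any integers $m\le s\le K\le p$ there is an $O(Km^3\log p)$-bit matrix $C$ of rank $m$ such that, for every $b$, the set $\mathcal M(\beta)$ takes at most*

$$(6e^2)^s\,(p/s)^s\,(s/K)^m$$

*values as $\beta$ ranges over $\Theta(C,b)$.*

### 3.2 More Than $s$ Constraints

In the language of coding theory, $\Theta(C,b)$ is the list of error vectors of weight at most $s$ with syndrome $b$. Abo Khamis *et al.* (2014) previously studied list sizes in sparse approximation. The sharp bound that we need is due to Brakensiek, Gopi and Makam (2023).

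**Lemma 3** (Brakensiek, Gopi and Makam)**.** *For Lebesgue almost every $C$ and every $N\ge2$, any $N$ distinct vectors with $C\beta_1=\dots=C\beta_N$ satisfy $\sum_i\|\beta_i\|_0>(N-1)m$.*

This is the implication (a)$\Rightarrow$(b) of their Theorem 1.12 (arXiv numbering), applied to the code generated by a generic $C$, which satisfies (a) by definition. For $s$-sparse vectors it gives $N(m-s)\le m-1$. Hence, for $m>s$ and almost every $C$,

$$|\Theta(C,b)|\le\Big\lfloor\frac{m-1}{m-s}\Big\rfloor\quad\text{for all } b.\tag{4}$$

## 4. Statistical Properties: Minimax Risk

We consider sequences of problems (1), with fixed designs and known $\sigma$.

**Assumption 1** (Sparsity)**.** *$\ell=\log(p/s)\to\infty$.*

**Assumption 2** (Design)**.** *For some $\delta\to0$ and all $2s$-sparse vectors $v$,*

$$(1-\delta)\|v\|_2^2\le\|Xv\|_2^2/n\le(1+\delta)\|v\|_2^2 .$$

Assumption 2 holds for orthogonal designs. It also holds with probability tending to one for independent isotropic sub-Gaussian rows when $s\ell=o(n)$. The sequence of constraint matrices is arbitrary, so the $o(\cdot)$ terms in the theorems are uniform in $C$.

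Our first theorem and its corollary are proved in Appendix C.

**Theorem 1** (Bounds for Every Constraint Matrix)**.** *Suppose Assumptions 1 and 2 hold and $m\le s$. Let $\tau=\min\{\ell,\ \log(1+\log\kappa(C))\}$. Then*

$$2(s\ell-m\tau)-o(s\ell)\ \le\ R(C)\ \le\ 2s\ell+o(s\ell).$$

*If $s$ is even and $m\le s/2$, then also $R(C,0)\ge2(s\ell-2m\tau)-o(s\ell)$.*

**Corollary 1** (No First-Order Gain)**.** *Under the same assumptions, $R(C)=(2+o(1))s\ell$*

*(a) for every $L$-bit matrix with $\log(1+L+\log m)=o(\ell)$;*

*(b) with probability tending to one, for a matrix with independent $N(0,1)$ entries.*

*In both cases $R(C,0)=(2+o(1))s\ell$ as well, if $s$ is even and $m\le s/2$.*

For example, (a) covers all $p^{o(1)}$-bit matrices when $s\le p^{0.99}$. The gain of a factor two suggested at $m=s/2$ is therefore unavailable to any estimator, even when $b=0$. This does not contradict James *et al.* (2013), whose comparison is between two upper bounds.

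The next theorem, proved in Appendix D, shows that the iterated logarithm in Theorem 1 is the correct dependence.

**Theorem 2** (Best Possible Constraints)**.** *Suppose Assumptions 1 and 2 hold and $m\le s$. Then*

$$\inf_C R(C)=2(s-m)\ell+o(s\ell).$$

*If moreover $s=p^{o(1)}$ and $\alpha\in(0,1]$ is fixed, the infimum over $p^\alpha$-bit matrices is $2(s-\alpha m)\ell+o(s\ell)$.*

At $m=s$, the heuristic that the full price of model selection must still be paid is thus correct for the matrices of Corollary 1 and false in general.

Beyond $m=s$ no special construction is needed. The following result is proved in Appendix E.

**Theorem 3** (Dimension-Free Risk)**.** *Suppose Assumptions 1 and 2 hold and $m>s$.*

*(a) For almost every $C$,*

$$R(C)\le\frac{2}{1-\delta}\log\Big\lfloor\frac{m-1}{m-s}\Big\rfloor .$$

*(b) If $m<2s$, then eventually every $C$ satisfies $R(C)\ge c\log\{m/(m-s)\}$, where $c>0$ is an absolute constant. If $m/s\to1$, then every $C$ satisfies*

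$$R(C)\ge(2-o(1))\log\frac m{m-s}.$$

**Worst-Case Risk of the Constrained Lasso:** It remains to ask whether (2) can exploit these constraints. The next theorem, proved in Appendix F, shows that it cannot in the worst case, even if an oracle chooses $\lambda$ after seeing both $Y$ and $\beta^*$.

**Theorem 4** (Constrained Lasso)**.** *Suppose Assumption 1 holds, $X^TX=nI$, and either $s$ is even or $s\to\infty$. For every $C$ with $m=o(s\ell)$, the estimate (2) with $b=C\beta^*$ satisfies*

$$(2-o(1))s\ell\ \le\ \frac n{\sigma^2}\sup_{\|\beta^*\|_0\le s}\mathsf E\inf_{\lambda\ge0}\|\widehat\beta(\lambda)-\beta^*\|_2^2\ \le\ 2s\ell+2s .$$

*The upper bound holds with the fixed choice $\lambda=\sigma\sqrt{2n\ell}$.*

In this setting the constrained lasso is asymptotically minimax for the matrices of Corollary 1, as is the lasso that ignores the constraints. For almost every matrix with $m=s+1$, it misses the minimax risk by a factor of order $s\ell/\log s$.

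## 5. Conclusion

The value of equality constraints has a threshold at $m=s$. Up to that point they help in the worst case only through extreme differences of scale. Past it, generic constraints remove the dependence on $p$, but the $\ell_1$ penalty does not capture the improvement.

The results have several limits. They concern the Gaussian linear model with $p/s\to\infty$, so they do not exclude gains at particular right-hand sides or at moderate $p/s$. The second part of Theorem 2 is proved only for $s=p^{o(1)}$, and our lower bound for $b=0$ requires $m\le s/2$. Finally, the upper bounds in Theorems 2 and 3 use exact constraints and make no claim of computational efficiency. We do not know whether an efficient estimator can benefit from $s+1$ generic constraints.

## A. Proof of Lemma 1

The proof uses volume sampling (Deshpande *et al.*, 2006). Bounding the number of rounds of a removal procedure by a determinant is similar in spirit to the outlier removal of Dunagan and Vempala (2004).

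**Step 1: A run of comparable bases.** Let $U_1=[p]$ and $G_1=\emptyset$. Given a set $U_t$ whose columns span $\mathbb R^m$, choose a basis $A_t\subseteq U_t$ that maximizes $d_t=|\det C_{A_t}|$. Delete elements of $A_t$ from $U_t$, one at a time, for as long as this can be done with the remaining columns still spanning. Call the result $U_{t+1}$, and put $G_{t+1}=A_t\cap U_{t+1}$.

Every basis contained in $U_t$ contains $G_t$. Hence $G_t\subseteq A_t$, no element of $G_t$ is deleted, and $G_t\subseteq G_{t+1}$. Also $d_{t+1}\le d_t$. An index that lies in both $A_i$ and $A_{i'}$, with $i<i'$, belongs to $G_{i+1}\subseteq G_{i'}$.

The sequence $\Phi_t=\log d_t-|G_t|\log W$ is non-increasing. Its total decrease is at most $m\log\kappa(C)+m\log W\le mK$. We claim that there are $t$ and $t'=t+W-1\le p/(2s)$ with $\Phi_t-\Phi_{t'}\le m$. If $W=1$, take $t=1$. Otherwise $KW\le p/(2s)$, and one of the first $K$ disjoint windows of length $W$ works.

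Put $d=d_{t'}/d_t$ and $q=|G_{t'}\setminus G_t|$. Then $W^q/d\le e^m$, and so

$$W^q/d^2\le e^{2m}.\tag{5}$$

**Step 2: Normalization.** Multiplying $C$ on the left by $C_{A_t}^{-1}$ only relabels the right-hand sides. So assume $C_{A_t}=I$, with the rows indexed by $A_t$. Let $U=U_t\setminus G_t$ and $r=m-|G_t|$. The complement of $U$ lies in $A_1\cup\dots\cup A_{t-1}$, so $|U|\ge p/2$.

The columns in $U$ vanish in the rows $G_t$. Otherwise an exchange would give a basis in $U_t$ that omits an element of $G_t$. If $r=0$, the lemma follows with $J_i=U$ and $b=0$. Assume $r\ge1$, and let $c_j\in\mathbb R^r$ consist of the remaining entries of column $j\in U$.

For an $r$-subset $A\subseteq U$, put $\Delta_A=|\det(c_j)_{j\in A}|=|\det C_{A\cup G_t}|$. The choice of $A_t$ gives $\Delta_A\le1$. The $W$ sets $B_i=A_i\setminus G_t$, for $t\le i\le t'$, satisfy $\Delta_{B_i}\ge d$.

Let $w_j$ be the fraction of these sets that contain $j$, and write $w^A=\prod_{j\in A}w_j$. At most $q$ weights exceed $1/W$, so $w^A\le W^{q-r}$. The Cauchy–Binet formula and the concavity of $\log\det$ give

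$$Z:=\sum_A w^A\Delta_A^2=\det\Big(\frac1W\sum_{i=t}^{t'}\sum_{j\in B_i}c_jc_j^T\Big)\ge d^2 .$$

At most $rW\le sW\le p/2$ weights are positive. Choose $J\subseteq U$ of size $sW$ containing their indices. Set $J_i=J$ for $i\le r$ and $J_i=U$ for $i>r$.

**Step 3: Comparing volumes.** Let $\Omega$ be the set of patterns. Let $F$ be the maximum over $b$ of the fraction considered in the lemma.

Draw $A$ with probability $w^A\Delta_A^2/Z$, and list it in uniformly random order as $j_1,\dots,j_r$. Draw the other indices and all the signs independently and uniformly. Let $u$ be uniform on $[-\frac12,\frac12]^A$ and zero elsewhere, and put $\beta=\theta(\omega)+u$. This vector is $s$-sparse and lies within $\sqrt s/2$ of $\theta(\omega)$. Moreover, $C\beta$ is the vector $v=\sum_j\beta_jc_j$ padded with zeros.

Given $\omega$, the vector $v$ is uniform on a parallelepiped of volume $\Delta_A$. By (5), each pattern of positive probability satisfies

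$$\frac{\Pr(\omega)}{\Delta_A}=\frac{w^A\Delta_A}{Z\,r!}\cdot\frac{(sW)^r}{|\Omega|}\le\frac{s^r}{r!}\cdot\frac{W^q}{d^2}\cdot\frac1{|\Omega|}\le\frac{e^{3s}}{|\Omega|}.$$

A point lies in at most $F|\Omega|$ of these parallelepipeds, so the density of $v$ is at most $e^{3s}F$.

Because the signs are independent, $\beta$ has mean zero and a diagonal covariance matrix. Its diagonal entries $\nu_j$ sum to at most $s(1+a^2)$. By Cauchy–Binet again,

$$\det\operatorname{Cov}(v)=\sum_A\nu^A\Delta_A^2\le\frac{(\sum_j\nu_j)^r}{r!}\le e^s(1+a^2)^s .$$

The Gaussian law maximizes differential entropy for a given covariance. Comparing the two resulting bounds on the entropy of $v$ gives

$$-\log(e^{3s}F)\le\frac s2\log\{2\pi e^2(1+a^2)\}.$$

Since $e^4\sqrt{2\pi}<140$, the lemma follows. □

## B. Proof of Lemma 2

Let $V$ be the $m\times p$ Vandermonde matrix with entries $V_{ij}=j^{i-1}$ and columns $v_j$. Its $m\times m$ minors are non-zero integers, and all its minors are at most $\Lambda=p^{m^2}$ in absolute value. Put

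$$\Gamma=(m+1)!\,\Lambda^m,\qquad M=2p^3\Gamma .$$

Assign each column a *level* $k(j)\in[K]$, with at most $2p/K$ columns on each level. Let column $j$ of $C$ be $M^{k(j)}v_j$. Since $\log M=O(m^3\log p)$, this matrix has the stated bit length.

Fix $b$. For each set $B$ of $m-1$ columns, the linear form $f_B(x)=\det(V_B,x)$ has integer coefficients bounded by $\Lambda$. Call a level $k$ *critical* if $M^{k-1}\le|f_B(b)|\le M^{k+1}$ for some $B$.

**Claim 1:** *There are at most $3m$ critical levels.*

Among the non-zero numbers $|f_B(b)|$, let $y_1$ be the largest, and let $y_{i+1}$ be the largest one below $y_i/\Gamma$. Suppose this produces $m+1$ numbers. By Cramer's rule, the corresponding forms satisfy a non-trivial integer relation with coefficients bounded by $m!\Lambda^m$. Evaluate it at $b$. If $i$ is the first index with a non-zero coefficient, we obtain $y_i\le m\cdot m!\Lambda^m y_i/\Gamma<y_i$, a contradiction.

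So at most $m$ intervals $[y_i/\Gamma,y_i]$ cover all the non-zero values. Since $\Gamma<M$, each interval accounts for at most three levels.

**Claim 2:** *If $\beta\in\Theta(C,b)$, then $\mathcal M(\beta)$ meets at most $s-m$ non-critical levels.*

Otherwise choose a set $T$ of $s-m+1$ moderate coordinates on distinct non-critical levels, and let $k$ be the highest of these levels. The rest of the support lies in some set $B$ of size $m-1$ disjoint from $T$. Hence

$$f_B(b)=\sum_{j\in T}f_B(v_j)\,M^{k(j)}\beta_j,\qquad 1\le|f_B(v_j)|\le\Lambda .$$

The term on level $k$ has absolute value between $M^k$ and $\Lambda p^2M^k$. The other terms total at most $s\Lambda p^2M^{k-1}\le M^k/2$. So $k$ is critical, a contradiction.

To finish, use the inequality $\sum_{i\le k}\binom Ni\le e^s(N/s)^k$, valid for $k\le s\le N$. The non-critical levels met by $\mathcal M(\beta)$ can be chosen in at most $e^s(K/s)^{s-m}$ ways. Together with the critical levels they contain at most $6sp/K$ columns. These columns have at most $(6ep/K)^s$ subsets of size at most $s$. Multiplying the two counts proves the lemma. □

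## C. Proofs of Theorem 1 and Corollary 1

From now on we replace $Y$, $X$ and $\beta$ by $Y/\sigma$, $X/\sqrt n$ and $\sqrt n\beta/\sigma$. This rescales $b$ and leaves $C$ unchanged. The noise then has unit variance, and $R$ is the unnormalized minimax risk. Unmarked norms are Euclidean.

We will use the following change of measure. Suppose a label $\omega$ has the same law under $P$ and $Q$. Given $\omega$, suppose $Y$ is Gaussian with identity covariance under both, with means at distance $D(\omega)$. If $0<\eta<1$ and $D^2/2\le(1-\eta)h$ on an event $E$, then

$$P(E)\le e^{(1-\eta/2)h}\,Q(E)+e^{-\eta^2h/16}.\tag{6}$$

Indeed, given $\omega$, the log likelihood ratio is $N(D^2/2,D^2)$ under $P$. For the labels in question, it exceeds $(1-\eta/2)h$ with probability at most $e^{-\eta^2h/16}$.

**Lemma 4** (From Patterns to Risk)**.** *Suppose Assumptions 1 and 2 hold, and fix $\eta\in(0,1/4)$. Let $0\le h_i\le\ell$, $|J_i|\ge se^{h_i}/2$ and $a_i^2=2(1-2\eta)h_i$. Let $\Theta$ be a closed set of $s$-sparse vectors. If $\operatorname{dist}(\theta(\omega),\Theta)\le\sqrt s$ for a fraction $e^{-o(s\ell)}$ of the patterns, then*

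$$R(\Theta)\ge2\sum_ih_i-10\eta s\ell-o(s\ell).$$

*Proof.* Call these patterns *good*. Let $\beta(\omega)$ be a nearest point of $\Theta$ to $\theta(\omega)$ when $\omega$ is good, and let $\beta(\omega)=\theta(\omega)$ otherwise. Under $P$, let $\omega$ be uniform and $Y\sim N(X\beta(\omega),I)$.

Given an estimator $\widehat\beta$, let $\widehat S=\{j:|\widehat\beta_j|>1\}$ if this set has at most $3s\ell$ elements, and let $\widehat S=\emptyset$ otherwise. Call slot $i$ *repeated* if another slot has the same index. Call it *found* if it is not repeated and $j_i\in\widehat S$. The *weight* of a set $I$ of slots is $h(I)=\sum_{i\in I}h_i$.

We first bound the weight of the repeated slots. Order the slots so that $h_i$ is non-decreasing, and let $I_0$ be the set of slots whose index equals an earlier one. Given the earlier indices, $i\in I_0$ has probability at most $2e^{-h_i}$. A union bound over sets of slots gives

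$$P\{h(I_0)\ge\eta s\ell\}\le4^se^{-\eta s\ell}.$$

By the ordering, the repeated slots have weight at most $2h(I_0)$.

Next fix $I$ with $h(I)\ge\eta s\ell$, and let $E_I$ be the event that every slot in $I$ is found. Let $Q$ be the law under which $Y$ has conditional mean $X\sum_{i\notin I}a_iz_ie_{j_i}$. Under $Q$, the set $\widehat S$ is independent of $(j_i)_{i\in I}$, so

$$Q(E_I)\le(6\ell)^se^{-h(I)}.$$

On $E_I$, the coefficient vectors under $P$ and $Q$ differ by a $2s$-sparse vector of norm at most $\sqrt{2(1-2\eta)h(I)}+\sqrt s$. By Assumptions 1 and 2, inequality (6) eventually applies with $h=h(I)$. Thus

$$P(E_I)\le(6\ell)^se^{-\eta^2s\ell/2}+e^{-\eta^3s\ell/16}.$$

Sum over the at most $2^s$ sets $I$. Outside an event of probability $e^{-c_\eta s\ell}$, where $c_\eta>0$, the repeated and found slots together have weight at most $3\eta s\ell$. This event still has probability $o(1)$ after conditioning on $\omega$ being good.

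Outside it we bound the loss. If more than $3s\ell$ coordinates of $\widehat\beta$ exceed one in absolute value, then $\|\widehat\beta-\theta(\omega)\|^2\ge3s\ell-s\ge2s\ell$. Otherwise each slot that is neither repeated nor found contributes at least $(a_i-1)_+^2\ge a_i^2-2a_i$. In both cases

$$\|\widehat\beta-\theta(\omega)\|^2\ge2\sum_ih_i-10\eta s\ell-2s\sqrt{2\ell}.$$

Replacing $\theta(\omega)$ by $\beta(\omega)$ lowers this bound by $O(s\sqrt\ell)$. Averaging over the good patterns proves the lemma. □

**Lemma 5** (From Counting to Upper Bounds)**.** *Suppose Assumptions 1 and 2 hold, and let $\Theta$ be a set of $s$-sparse vectors.*

*(a) $R(\Theta)\le2\log|\Theta|/(1-\delta)$.*

*(b) If $\mathcal M(\beta)$ takes $N$ values on $\Theta$, then $R(\Theta)\le2\log N+o(s\ell)$.*

*Proof.* By the minimax theorem (Le Cam, 1986, Chapter 2), $R(\Theta)$ is the supremum of the Bayes risks of finitely supported priors on $\Theta$. Fix such a prior. Let $Y_t=\sqrt tX\beta+N(0,I)$, coupled so that $\beta\to Y_1\to Y_t$ is a Markov chain for $t<1$. Put

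$$\operatorname{mmse}(t)=\mathsf E\|X\beta-\mathsf E[X\beta\mid Y_t]\|^2 .$$

The Bayes risk equals $\frac12\mathsf E\|\beta-\beta'\|^2$, where $\beta'$ is an independent draw from the posterior. By Assumption 2 it is at most $\operatorname{mmse}(1)/(1-\delta)$.

Guo, Shamai and Verdú (2005) show that $\frac{d}{dt}\mathsf I(\beta;Y_t)=\frac12\operatorname{mmse}(t)$, where $\mathsf I$ is mutual information. Since $\operatorname{mmse}$ is non-increasing,

$$\frac{1-t}2\operatorname{mmse}(1)\le\frac12\int_t^1\operatorname{mmse}(x)\,dx=\mathsf I(\beta;Y_1\mid Y_t).\tag{7}$$

Taking $t=0$ proves (a).

For (b), take $t=\ell^{-1/2}$ and $S=\{j:|\beta_j|\ge1\}$. Writing $\mathsf H$ for entropy,

$$\mathsf I(\beta;Y_1\mid Y_t)\le\mathsf H(S\mid Y_t)+\mathsf I(\beta;Y_1\mid Y_t,S).$$

Given $S$ and $x\ge t$, project $Y_x/\sqrt x$ onto the span of $X_S$. This estimates $X\beta$ with mean squared error at most $s/t+(1+\delta)s$. The identity in (7), applied conditionally on $S$, shows that the last term is $O(s\sqrt\ell)$.

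The set $S$ is the union of $\mathcal M(\beta)$ and $S'=\{j:|\beta_j|>p^2\}$. Let $\tilde\beta$ be the $s$-sparse least squares estimate from $Y_t$. Then $\sqrt t\|X(\tilde\beta-\beta)\|$ is at most twice the norm of the noise projected onto the range of $X$. Hence $\mathsf E\|\tilde\beta-\beta\|^2\le8p/t$ once $\delta\le1/2$. By Markov's inequality, $S'\subseteq\operatorname{supp}(\tilde\beta)$ except with probability $8/(tp^3)$. Therefore

$$\mathsf H(S\mid Y_t)\le\log N+\{1+s+8/(tp^2)\}\log2 .$$

Substituting in (7), and noting that $\log N\le s\ell+s$, proves (b). □

*Proof of Theorem 1.* The upper bound is Lemma 5(b) with $N\le(ep/s)^s$.

For the lower bound, use the sets of Lemma 1. Take $h_i=\log W$ for $i\le r$ and $h_i=\ell$ for $i>r$, with the amplitudes of Lemma 4. Lemma 1 provides a vector $b$ for which the fraction of good patterns is at least $(140\sqrt{1+2\ell})^{-s}=e^{-o(s\ell)}$.

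We have $W\ge\max\{1,p/(4sK)\}$ and $K\le(1+\ell)(1+\log\kappa(C))$. Hence $\ell-\log W\le\tau+O(\log\ell)$, and

$$\sum_ih_i\ge s\ell-m\tau-o(s\ell).$$

Apply Lemma 4 and let $\eta\downarrow0$.

For $b=0$, apply Lemma 1 with $s/2$ in place of $s$, and use two copies of each slot. If $\omega$ and $\omega'$ both satisfy the conclusion of that lemma, then $\theta(\omega)-\theta(\omega')$ lies within $\sqrt s$ of $\Theta(C,0)$. This difference is the vector of an $s$-slot pattern, and such patterns again form a fraction $e^{-o(s\ell)}$. Now at most $2m$ slots have $|J_i|=sW/2$ and $h_i=\log W$. Lemma 4 gives the stated bound. □

*Proof of Corollary 1.* It suffices to show that $m\tau=o(s\ell)$. In case (a) this follows from (3).

In case (b), $(\det C_A)^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_m^2$ variables. Hence $\mathsf E(\det C_A)^2=m!$ and $\mathsf E|\det C_A|^{-1/2}\le c^m(m!)^{-1/4}$ for an absolute constant $c$. There are at most $x^m$ sets $A$, where $x=ep/m$. Markov's inequality and a union bound give $\kappa(C)\le c^2x^5$ with probability at least $1-2x^{-m}$. Since $\log x\le(1+\ell)s/m$, on this event

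$$m\tau\le m\log(s/m)+O(m\log\ell)=o(s\ell).\qquad\square$$

## D. Proof of Theorem 2

By Lemma 5(b), the matrix of Lemma 2 satisfies

$$R(C)\le2\{s\ell-m\log(K/s)\}+o(s\ell).$$

Taking $K=p$ gives the first upper bound. Theorem 1 with $\tau\le\ell$ gives the matching lower bound.

Now let $s=p^{o(1)}$, so that $\ell\sim\log p$. We can choose $K=p^{\alpha-o(1)}$ so that the matrix is $p^\alpha$-bit, and then $\log(K/s)=(\alpha-o(1))\ell$. Conversely, (3) shows that every $p^\alpha$-bit matrix has $\tau\le(\alpha+o(1))\ell$, so Theorem 1 again gives the matching lower bound. □

## E. Proof of Theorem 3

Part (a) follows from (4) and Lemma 5(a).

For (b) we place a spherical code inside one feasible set. The use of disjoint blocks of coordinates is borrowed from the proof of the generalized Singleton bound (Shangguan and Tamo, 2020).

Put $g=m-s$ and $x=m/g$, and suppose first that $x\to\infty$. Let

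$$k=\lceil\log^2x\rceil,\qquad N=\Big\lfloor\frac{m+k}{g+k}\Big\rfloor .$$

Then $\lfloor x/(1+k)\rfloor\le N\le x$, so $\log N\sim\log x$. Eventually $m+k\le2s\le p$.

The vectors in $\ker C$ supported on $[m+k]$ form a space of dimension at least $k$. Two independent uniform unit vectors in this space have inner product above $\gamma=3/\sqrt{\log x}$ with probability at most $e^{-k\gamma^2/2}\le x^{-4}$. So the space contains unit vectors $u_1,\dots,u_N$ whose pairwise inner products are at most $\gamma$.

Fix $\eta\in(0,1/4)$ and let $a^2=2(1-2\eta)\log N$. Choose disjoint blocks $T_1,\dots,T_N\subseteq[m+k]$ of size $g+k$. Let $\beta_0$ agree with $-au_i$ on $T_i$ for each $i$, and vanish elsewhere. Then $\beta_i=\beta_0+au_i$ vanishes on $T_i$, so it has at most $(m+k)-(g+k)=s$ non-zero entries. Thus $\beta_1,\dots,\beta_N\in\Theta(C,C\beta_0)$.

Let $i$ be uniform on $[N]$. For an estimator $\widehat\beta$, let $E$ be the event $\|\widehat\beta-\beta_i\|^2\le(1-\eta)a^2$. On $E$, the vector $u_i$ has inner product at least $\sqrt\eta$ with the unit vector along $\widehat\beta-\beta_0$. If $q\ge1$ of the vectors $u_i$ have this property, the squared norm of their sum lies between $q^2\eta$ and $q+q^2\gamma$. Hence eventually $q\le2/\eta$.

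It follows that $Q(E)\le2/(\eta N)$ when $Y$ has mean $X\beta_0$ under $Q$. Let $P$ be the law under which $Y$ has mean $X\beta_i$. Since $u_i$ is $2s$-sparse, (6) applies with $h=\log N$ and gives $P(E)\to0$. So $R(C)\ge(1-o(1))(1-\eta)a^2$. Letting $\eta\downarrow0$ proves the second assertion of (b).

For any $m<2s$, there is a unit vector in $\ker C$ supported on $m+1\le2s$ coordinates. It is the difference of two $s$-sparse vectors with the same image under $C$. The two-point testing bound gives $R(C)\ge c_0>0$. This proves the first assertion when $x$ is bounded, and the preceding argument covers large $x$. □

## F. Proof of Theorem 4

After the rescaling of Appendix C, we observe $y=\beta^*+\xi$ with $\xi\sim N(0,I_p)$. The map $y\mapsto\widehat\beta(\lambda)$ is the proximal map of the function equal to $\lambda\|\beta\|_1$ on $\{C\beta=b\}$ and $+\infty$ elsewhere.

**Upper bound.** We use a standard argument (Oymak and Hassibi, 2016). The proximal map is non-expansive, and it sends $\beta^*+\lambda g$ to $\beta^*$ for every $g\in\partial\|\beta^*\|_1$. Minimizing over $g$ bounds the risk by

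$$s(1+\lambda^2)+p\,\mathsf E(|\xi_1|-\lambda)_+^2\le s(1+\lambda^2)+pe^{-\lambda^2/2}.$$

At $\lambda=\sqrt{2\ell}$ this equals $2s\ell+2s$.

**Lower bound.** We may assume $s=2k$, replacing $s$ by $s-1$ if necessary. Fix $\eta\in(0,1/4)$ and let $\lambda_0=\sqrt{2(1-\eta)\ell}$. The optimality conditions give a vector $g\in\partial\|\widehat\beta\|_1$ such that

$$\|\widehat\beta-\beta^*\|\,\|u\|\ge\langle\widehat\beta-\beta^*,u\rangle=\langle\xi,u\rangle-\lambda\langle g,u\rangle\quad\text{for all }u\in\ker C.\tag{8}$$

We choose $\beta^*$ by a volume argument of the kind used by Foucart *et al.* (2010). Let $\mathcal B=\{w:\|w\|_1\le s,\ \|w\|\le\sqrt s\}$. The symmetric convex body $C\mathcal B\subset\mathbb R^m$ is covered by $(1+4/\eta)^m=e^{o(s\ell)}$ translates of $(\eta/2)C\mathcal B$. One translate therefore contains $C\mathbf 1_S$ for a fraction $e^{-o(s\ell)}$ of all $k$-subsets $S\subseteq[p]$.

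Only a fraction at most $2^k(k/p)^{\eta k}$ of the $k$-subsets share $\eta k$ or more elements with a given one. So eventually there are two subsets $S_1,S_2$ with $|S_1\cap S_2|<\eta k$ whose images lie in the same translate. Put $z=\mathbf 1_{S_1}-\mathbf 1_{S_2}$. Then $\|z\|_1\ge(1-\eta)s$, and $Cz=Cw$ for some $w\in\eta\mathcal B$. Take $\beta^*=\sqrt{2s\ell}\,z$.

*Large penalties.* Suppose $\lambda\ge\lambda_0$ and $\|\widehat\beta-\beta^*\|^2<2s\ell$. Then $g$ agrees with $z$ on the support of $z$. The kernel vector $u=w-z$ satisfies $\langle g,u\rangle\le-(1-2\eta)s$ and $\|u\|\le(1+\eta)\sqrt s$. By (8),

$$\|\widehat\beta-\beta^*\|\ge\frac{1-2\eta}{1+\eta}\,\lambda_0\sqrt s-\frac{|\langle\xi,u\rangle|}{\|u\|}.$$

The last term is the absolute value of one standard normal variable, which does not depend on $\lambda$.

*Small penalties.* Let $T=\{j:\lambda_0+1\le|\xi_j|\le\lambda_0+2\}$. Its size is binomial with mean $s\exp\{\eta\ell-O(\sqrt\ell)\}$. So $|T|\ge se^{\eta\ell/2}$ with probability tending to one.

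Let $v=\operatorname{sign}(\xi_T)$, and let $\Pi$ be the projection of $\mathbb R^T$ onto the row space of $C_T$. Given $T$, the signs are independent and symmetric, so $\mathsf E\|\Pi v\|^2\le m=o(s\ell)$. Thus $\|\Pi v\|^2\le s\ell$ with probability tending to one.

The vector $u=v-\Pi v$, extended by zeros, lies in $\ker C$ and has norm at most $\sqrt{|T|}$. For every $\lambda\le\lambda_0$,

$$\langle\xi,u\rangle-\lambda\|u\|_1\ge|T|-(2\lambda_0+2)\|\Pi v\|_1\ge|T|-(2\lambda_0+2)\sqrt{|T|\,s\ell}.$$

By (8), $\|\widehat\beta-\beta^*\|\ge\sqrt{|T|}-(2\lambda_0+2)\sqrt{s\ell}$, which eventually exceeds $\sqrt{2s\ell}$.

Combining the two cases, with probability tending to one,

$$\inf_{\lambda\ge0}\|\widehat\beta(\lambda)-\beta^*\|^2\ge\Big\{2(1-\eta)\Big(\frac{1-2\eta}{1+\eta}\Big)^2-o(1)\Big\}s\ell .$$

Taking expectations and letting $\eta\downarrow0$ completes the proof. □
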